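\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pen}{\mathrm{pen}}

\title{Learning from Crowds of Unknown Reliability:\\ Minimax Rates under Bounded Instance-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for learning from crowds estimate how reliable each annotator is. These estimates are fragile when annotations are sparse and errors depend on the instance. We determine how much any method can gain from modeling annotators in this situation. We assume that the true classifier lies in a given class, that instances are assigned to annotators at random, and that annotators respond independently given the instance. Each annotator favors the true label by at least an individual nonnegative margin, and the noise is otherwise arbitrary. The learner does not know which annotator has which margin, and the answer may change between parts of the feature space. We find the minimax error over hypothesis and partition classes of a given size, up to universal constants, for every list of margins, annotation density and number of parts. It is obtained by inverting one explicit convex function. A likelihood ratio test between pairs of classifiers attains it. The test need not be computationally efficient, but it adapts to unknown margins at an additive logarithmic cost in the complexity. With $R$ annotators, $P$ parts and log-class-size $d$, not knowing who is reliable costs a worst-case factor of order $\min\{R,1+\sqrt{RP/d}\}$. This factor does not decrease with the sample size. For large samples, our lower bound holds even if the exact confusion matrices are supplied.
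\end{abstract}

\section{Introduction}\label{sec.intro}

Crowdsourced labels come from annotators of very different quality. The usual response is to give each annotator a confusion matrix \cite{ds}, estimate these matrices together with the classifier, and train on the resulting posterior of the true label \cite{raykar,khetan}. Guo, Yi and Wang \cite{guo} point out that this posterior is often misspecified, and they protect the classifier by conditional distributionally robust optimization. Their experiments combine unequal annotators, instance-dependent errors and a single annotation per instance. They observe that several methods deteriorate as the labels are spread over more annotators, and they leave sparse annotation as a problem for further research. Their generalization bounds concern the robust risk around the estimated posterior, and not the error on true labels.

This leaves a basic question: \emph{when noise depends on the instance, how accurately can one learn without knowing which annotators to trust?} Two benchmarks follow from the theory of bounded noise \cite{mn}. A learner who pools all votes has an error governed by the square of the average skill. An oracle who knows each annotator's skill has an error governed by the average of the squared skills. The two can differ by a factor equal to the number of annotators.

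One might expect to approach the oracle by collecting more labels from each annotator. However, an annotator who is accurate overall may be uninformative exactly where the current classifier is wrong. Only labels in that region reveal this, and the region shrinks as the sample grows. We show that this effect determines the minimax rate. The resulting rate is in general neither of the two benchmarks.

Previous work on instance-dependent noise gives minimax or near-minimax bounds for a single source of labels \cite{mn,zhu} and for known sets of noise distributions \cite{wu}. Work on label aggregation treats unknown annotators on a fixed collection of items \cite{kos,gao,shah}. The closest results are in multitask learning. Hanneke and Kpotufe \cite{hk} prove that a learner cannot always match an oracle who knows the quality of each source, and Hanneke and Xu \cite{hx} extend this to large samples per source. These papers work under Bernstein and transfer-exponent conditions and exhibit configurations where adaptation fails. We ask for the best attainable rate at \emph{every} configuration of annotator margins, which to our knowledge was not known.

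Our proofs draw on estimation by pairwise tests \cite{birge} and on mixtures of likelihood ratios \cite{robbins}. The testing problem that arises is related to anonymous detection \cite{cw} and to sparse signal detection \cite{ingster,dj,cct}. The new technical step is a pair of nonasymptotic inequalities. They bound the power of a mixture test from below, and the entropy of a mixture from above, by the same function of the margins.

This paper makes three contributions, all in the model of Section \ref{sec.setup}. (1) We determine the minimax rate, up to universal constants, for all margins, all annotation densities and any number of regions of expertise (Theorem \ref{thm.main}). (2) We give a learner that does not know the margins and attains this rate whenever the complexity of the class exceeds a logarithmic term (Theorem \ref{thm.upper}). (3) We determine the worst-case cost of not knowing the annotators (Theorem \ref{thm.price}), and show that exact confusion matrices do not remove it for large samples (Theorem \ref{thm.lower}).

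\textbf{Notations.} We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For $\beta\in\mathbb{R}^R$, $\|\beta\|$ is its Euclidean norm and $\bar\beta$ is the average of its entries.

\section{Proposed Framework}

\subsection{Problem Formulation}\label{sec.setup}

Let $\cH$ be a class of classifiers $h:\mathcal{X}\to[K]$, with $K\ge2$. The instances $X_1,\dots,X_n$ are drawn independently from an unknown distribution $D$. The true label of $x$ is $h^*(x)$, for an unknown $h^*\in\cH$. The error of a classifier is $\err(h)=D\{h\ne h^*\}$.

There are $R$ annotators. Each annotator labels each instance independently with probability $\rho\in(0,1]$. Thus $\rho=1/R$ gives one label per instance on average, and $\rho=1$ gives complete annotation. Given the instances and the assignment, the labels are independent, and annotator $r$ labels $x$ according to a distribution $q_r(\cdot\mid x)$ on $[K]$. The data $\cD$ consist of the instances, the labels, and the identity of the annotator behind each label.

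A \emph{skill profile} is a vector $\beta$ with $1\ge\beta_1\ge\dots\ge\beta_R\ge0$ and $\beta_1>0$. To allow for specialists, let $\Pi$ be a class of partitions $\pi:\mathcal{X}\to[P]$. The basic case is $P=1$.

\begin{definition}[ambiguity set]\label{def.set}
The distributions $(q_r)$ belong to $\Gamma(\beta,\Pi,h^*)$ if there are $\pi^*\in\Pi$ and permutations $\chi_1,\dots,\chi_P$ of $[R]$ such that
\begin{equation}\label{eq.margin}
q_r(h^*(x)\mid x)-q_r(j\mid x)\ \ge\ \beta_{\chi_p(r)}
\qquad\text{whenever }\pi^*(x)=p\text{ and }j\ne h^*(x).
\end{equation}
\end{definition}

Subject to \eqref{eq.margin}, the noise may depend on $x$ in any way. An annotator with margin zero may guess at random, and may also be perfect on most instances. The minimax error is
\[
\mathfrak{M}_n(\cH,\Pi,\beta)=\inf_{\widehat h}\ \sup_{D,\ h^*\in\cH,\ (q_r)\in\Gamma(\beta,\Pi,h^*)}\E\,\err(\widehat h).
\]
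The infimum is over all learners. They may know $\beta$, but they do not know $\pi^*$ or the permutations.

\subsection{The Minimax Rate}

\begin{definition}[anonymous information]
For a nonincreasing nonnegative vector $\beta$ and $\lambda\ge0$, let
\begin{equation}\label{eq.Phi}
\Phi_\beta(\lambda)=\sum_{r=1}^R\log\Big\{1+\frac1R\sum_{s=r}^R\big(e^{\lambda\beta_r\beta_s}-1\big)\Big\}.
\end{equation}
\end{definition}

For a skill profile, $\Phi_\beta$ is a convex increasing bijection of $[0,\infty)$. It measures the evidence for the true classifier over a rival when each annotator supplies about $\lambda$ labels on which the two disagree. Define
\begin{equation}\label{eq.rate}
\varepsilon_n(\beta,P,d)=\frac dn+\frac{P}{n\rho}\,\Phi_\beta^{-1}\Big(\frac dP\Big).
\end{equation}

\begin{theorem}[Minimax Rate]\label{thm.main}
For all $K\ge2$, $n,R,P\ge1$, $\rho\in(0,1]$, $d\ge1$ and every skill profile $\beta$,
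\[
\sup_{|\cH||\Pi|\le e^d}\mathfrak{M}_n(\cH,\Pi,\beta)\ \asymp\ \min\{1,\varepsilon_n(\beta,P,d)\}.
\]
The supremum is over feature spaces, hypothesis classes, and classes of partitions into $P$ parts.
\end{theorem}

\begin{remark}
The slope of $\Phi_\beta$ at zero is of order $R\bar\beta^2$, and its slope at infinity is $\|\beta\|^2$. These are the information of pooled votes and the information of the oracle. The ratio $d/P$ selects the relevant point between them. The sample size plays no part in this selection.
\end{remark}

\subsection{Lower Bounds for a Given Class}

Call $(\cH,\Pi)$ \emph{$v$-rich} if there are $\pi\in\Pi$ and points $x_{c,p}$ and $a_{y,p}$ in part $p$ of $\pi$, for $c\in[v]$, $y\in\{1,2\}$ and $p\in[P]$, with the following property. For every $\sigma\in\{1,2\}^v$, some $h_\sigma\in\cH$ satisfies $h_\sigma(x_{c,p})=\sigma_c$ and $h_\sigma(a_{y,p})=y$ for all $c,y,p$. When $P=1$, every binary class of VC dimension at least $v+2$ is $v$-rich.

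\begin{theorem}[Lower Bounds]\label{thm.lower}
Let $(\cH,\Pi)$ be $v$-rich, with $v\ge1$.
\begin{itemize}
\item[(a)] $\mathfrak{M}_n(\cH,\Pi,\beta)\ge c\min\{1,\varepsilon_n(\beta,P,v)\}$.
\item[(b)] Let $K=2$, $\beta_1\le1/2$ and $n\ge n_0(\beta,\rho,P,v)$. Then (a) holds even on the problems where all annotators have the same known confusion matrix, and every $q_r(\cdot\mid x)$ is within total variation distance $\beta_1$ of row $h^*(x)$ of that matrix.
\item[(c)] On the problems in (b), a learner that uses only the instances and their vote counts has worst-case expected error at least $cv/(n\rho R\bar\beta^2)$.
\end{itemize}
\end{theorem}

\begin{remark}
When all confusion matrices coincide, the Dawid--Skene posterior depends on the annotations only through the vote counts. Part (c) therefore applies to any method that sees the annotations only through this posterior, computed from the exact matrices. This includes distributionally robust training around that posterior.
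\end{remark}

\section{Learning Algorithm}

Section \ref{sec.test} constructs a test between two classifiers. Section \ref{sec.learner} turns it into a learner and removes the need to know $\beta$.

\subsection{A Likelihood Ratio Test for Two Classifiers}\label{sec.test}

Fix classifiers $g$ and $h$, and an instance $X_i$ on which they disagree. Set $\zeta_{ir}=0$ if annotator $r$ did not label $X_i$. Set $\zeta_{ir}=1$ if the label is $g(X_i)$, and $\zeta_{ir}=-1$ if it is $h(X_i)$. If it is neither, let $\zeta_{ir}$ be a fair random sign, drawn once for each pair $(i,r)$. Given the instances, these variables are independent, and
\begin{equation}\label{eq.symbols}
\Prob(\zeta_{ir}=\pm1)=\rho(1\pm b_{ir})/2,
\end{equation}
where $b_{ir}=q_r(g(X_i)\mid X_i)-q_r(h(X_i)\mid X_i)$. For a profile $\gamma$ and a vector $z\in\{-1,0,1\}^N$, define
\[
M_\gamma(z)=\frac12+\frac1{2R}\sum_{s=1}^R\prod_{i=1}^N\Big(1+\frac{\gamma_s z_i}{128}\Big).
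\]
This is a likelihood ratio against random guessing. The annotator's skill is averaged out and is never estimated.

\begin{proposition}[Validity and Power]\label{prop.test}
Let $\zeta_r=(\zeta_{ir})_{i\in[N]}$, for $r\in[R]$, have independent entries satisfying \eqref{eq.symbols}.
\begin{itemize}
\item[(a)] If all $b_{ir}\le0$, then $\E\prod_rM_\gamma(\zeta_r)\le1$.
\item[(b)] Suppose that all $b_{ir}\ge0$, and that $\sum_ib_{ir}\ge N\gamma_{\chi(r)}$ for all $r$ and some permutation $\chi$. Then
\[
\E\prod_{r=1}^RM_\gamma(\zeta_r)^{-1}\le\exp\Big\{-\frac18\Phi_\gamma\Big(\frac{\rho N}{256}\Big)\Big\}.
\]
\end{itemize}
\end{proposition}

\subsection{Training by Worst-Case Comparison}\label{sec.learner}

Let $\cB$ be a family of profiles, with penalties satisfying $\sum_{\gamma\in\cB}e^{-\pen(\gamma)}\le1$. Let $\zeta^{\pi}_{r,p}(g,h)$ be the vector of annotator $r$'s symbols on those instances in part $p$ of $\pi$ where $g\ne h$. Define
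\begin{equation}\label{eq.learner}
T(g,h)=\sup_{\pi\in\Pi,\ \gamma\in\cB}\Big\{\sum_{r,p}\log M_\gamma\big(\zeta^\pi_{r,p}(g,h)\big)-\pen(\gamma)\Big\},
\qquad
\widehat h\in\arg\min_{h\in\cH}\max_{g\in\cH}T(g,h).
\end{equation}
The learner returns the classifier against which the strongest evidence is weakest. Different comparisons may rely on different annotators.

\textbf{Known profile.} Take $\cB=\{\beta\}$ and $\pen(\beta)=0$.

\textbf{Unknown profile.} For $j\ge0$, let $\cB_j$ consist of the profiles that have $\gamma_1=2^{-j}$, depend on $r$ only through $\lceil\log_2r\rceil$, and take values in
\[
\{0\}\cup\{2^{-i}:j\le i\le j+\lceil2\log_2R\rceil+1\}.
\]
There are at most $2^{J+V}$ monotone sequences of length $J$ over $V$ values, so $|\cB_j|\le64R^3$. Take $\cB=\bigcup_j\cB_j$, with $\pen(\gamma)=\log\{64R^3(j+1)(j+2)\}$ on $\cB_j$. This learner uses neither $\beta$ nor $\rho$.

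For a class $\mathcal{F}$, let $G(\mathcal{F},n)$ be the largest number of restrictions of $\mathcal{F}$ to $n$ points. We make the usual measurability assumptions for infinite classes.

\begin{theorem}[Error Bound]\label{thm.upper}
Suppose that $G(\cH,2n)\,G(\Pi,n)\le e^d$ with $d\ge1$, and that $(q_r)\in\Gamma(\beta,\Pi,h^*)$. With known profile, the learner \eqref{eq.learner} satisfies $\E\,\err(\widehat h)\le C\varepsilon_n(\beta,P,d)$. With unknown profile, it satisfies
\[
\E\,\err(\widehat h)\le C\,\varepsilon_n\big(\beta,\ P,\ d+\log(2R)+\log\log(4/\beta_1)\big).
\]
\end{theorem}

\begin{remark}
One learner is therefore minimax optimal up to constants for all profiles with $\log(2R)+\log\log(4/\beta_1)\le d$. Also, let $P=1$ and fix any binary class of finite VC dimension at least three. By Sauer's lemma, Theorem \ref{thm.lower} and the first bound above determine its minimax error within a factor $C\log(2n)$.
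\end{remark}

\section{Consequences}

\textbf{Experts among uninformative annotators.} For a profile with two levels, the rate has a closed form.

\begin{corollary}\label{cor.experts}
If $k$ entries of $\beta$ equal $b>0$ and the others are zero, then
\[
\varepsilon_n(\beta,P,d)\asymp\frac dn+\frac1{n\rho b^2}\Big\{\frac dk+P\log\Big(1+\frac{Rd}{Pk^2}\Big)\Big\}.
\]
\end{corollary}

There are three regimes. For $d/P\le k^2/R$, the braces are of order $Rd/k^2$, as for pooled votes. For $d/P\ge k\log(eR/k)$, they are of order $d/k$, as for the oracle. In between, they depend on $d$ and $k$ only logarithmically. A logarithm of the same form appears in sparse detection \cite{cct}.

For example, take $k=P=1$, $b=1/2$ and $d\ge\log(2R)$. By Theorem \ref{thm.lower}(c), methods based on the exact Dawid--Skene posterior then lose a factor of order $R$ against \eqref{eq.learner}, in the worst case and for large $n$.

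\textbf{The cost of not knowing the annotators.} Let
\[
\varepsilon_n^{\rm or}(\beta,d)=\frac dn+\frac d{n\rho\|\beta\|^2}.
\]

\begin{theorem}[Cost of Anonymity]\label{thm.price}
If the learner is told $\pi^*$ and $\chi_1,\dots,\chi_P$, then Theorem \ref{thm.main} holds with $\varepsilon_n^{\rm or}$ in place of $\varepsilon_n$. The ratio $\varepsilon_n/\varepsilon_n^{\rm or}$ does not depend on $n$, and for every $\rho$,
\[
\sup_\beta\frac{\varepsilon_n(\beta,P,d)}{\varepsilon_n^{\rm or}(\beta,d)}\ \asymp\ \min\Big\{R,\ 1+\sqrt{\frac{RP}{d}}\Big\}.
\]
\end{theorem}

For large crowds, the oracle rate is thus attainable for all profiles exactly when $RP=O(d)$. This condition compares the crowd with the complexity of the classes, and does not involve the number of labels per annotator.

\textbf{Label aggregation.} The same function gives the recovery threshold when no features are available.

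\begin{corollary}\label{cor.agg}
Consider $n$ fixed items with arbitrary binary true labels, $P=1$ and a known profile $\beta$. Put $\theta=n\rho/\Phi_\beta^{-1}(n)$. The minimax expected fraction of mislabeled items is at most $C/\theta$ and at least $1/2-C\sqrt\theta$.
\end{corollary}

By \eqref{eq.quad} below, $\theta$ is large whenever $\rho\|\beta\|^2$ and $\rho^2n\|\beta\|^4/R$ are both large. These correspond to the conditions of Karger, Oh and Shah \cite{kos} for instance-independent annotators. The corollary replaces them by a condition that is necessary and sufficient, up to constants, for each profile.

\textbf{Instances of varying difficulty.} Margins need not be bounded away from zero. In the spirit of \cite{glad}, let $\omega:\mathcal{X}\to[0,1]$ be an unknown easiness function. Take $P=1$, and replace the right side of \eqref{eq.margin} by $\beta_{\chi_1(r)}\omega(x)$. Measure performance by $\err_\omega(h)=\int_{h\ne h^*}\omega\,dD$. Assume Tsybakov's condition \cite{tsy} in the form $D(A)\le2(\int_A\omega\,dD)^\alpha$ for all sets $A$, where $\alpha\in[0,1]$. For $\alpha=0$ this is no restriction. Put
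\[
\varepsilon_{n,\alpha}(d)=\frac dn+\Big\{\frac{\Phi_\beta^{-1}(d)}{n\rho}\Big\}^{1/(2-\alpha)}.
\]

\begin{theorem}\label{thm.tsy}
In this model, if $|\cH|\le e^d$ with $d\ge1$, the learner with unknown profile satisfies
\[
\E\,\err_\omega(\widehat h)\le C\varepsilon_{n,\alpha}\big(d+\log(2R)+\log\log(4n)\big).
\]
If $\cH$ is $v$-rich, every learner has worst-case expected loss at least $c\min\{1,\varepsilon_{n,\alpha}(v)\}$.
\end{theorem}

\section{Conclusion}

Under bounded instance-dependent noise, the value of a crowd with unknown reliabilities is described by the function $\Phi_\beta$. Overall accuracies and confusion matrices do not capture this value. It is attained by comparing classifiers in pairs and averaging over the annotators' skills afresh in each comparison.

\paragraph{Limitations and Extensions.} The results are statistical. The learner searches over pairs of classifiers, and we do not claim an efficient implementation for large classes. The constants are not optimized, and we do not show that the logarithmic cost of an unknown profile is necessary. The model excludes annotators who favor a wrong label, annotations that are dependent given the instance, and unequal assignment probabilities.

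\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical Details}

\subsection{Preliminaries about $\Phi_\beta$ and Information Bounds}

Write $\Phi_\beta=\sum_r\varphi_r$, where
\[
\varphi_r(\lambda)=\log\{1+u_r(\lambda)\},\qquad u_r(\lambda)=\frac1R\sum_{s\ge r}(e^{\lambda\beta_r\beta_s}-1).
\]
The function $\Phi_\beta$ is nondecreasing in each entry of $\beta$, and $\Phi_{a\beta}(\lambda)=\Phi_\beta(a^2\lambda)$.

\begin{lemma}\label{lem.Phi}
Let $\beta$ be a skill profile.
\begin{itemize}
\item[(a)] $\Phi_\beta$ is convex and vanishes at zero. Hence $\Phi_\beta(a\lambda)\le a\Phi_\beta(\lambda)$ for $a\le1$, and $\Phi_\beta^{-1}(at)\le a\Phi_\beta^{-1}(t)$ for $a\ge1$.
\item[(b)] $\lambda\|\beta\|^2/R\le\Phi_\beta(\lambda)\le\lambda\|\beta\|^2$.
\item[(c)] For an integer $k\ge1$, the profile $\beta^{(k)}_r=\beta_{\lceil r/k\rceil}$, $r\in[R]$, satisfies $\Phi_{\beta^{(k)}}\le k^2\Phi_\beta$.
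\item[(d)] There is $\gamma\in\bigcup_j\cB_j$ such that $\gamma\le\beta$ entrywise, $\Phi_\beta(\lambda)\le8\Phi_\gamma(4\lambda)$ for all $\lambda$, and $\pen(\gamma)\le C\{\log(2R)+\log\log(4/\beta_1)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\varphi_r(\lambda)=\log\E\exp\{\lambda\beta_r\beta_S\mathbf 1(S\ge r)\}$, with $S$ uniform on $[R]$. This is convex in $\lambda$ and at most $\lambda\beta_r^2$. By Jensen's inequality it is at least $\lambda\beta_r^2/R$. This proves (a) and (b).

For (c), each index with $\lceil r'/k\rceil=r$ contributes at most $\log(1+ku_r)\le k\varphi_r$, and there are at most $k$ such indices.

For (d), let $\beta'$ be $\beta$ with the entries below $\beta_1/R^2$ set to zero. Each product $\beta_r\beta_s$ decreases by at most $\beta_1^2/R^2$. So by (b),
\[
\Phi_\beta(\lambda)\le\Phi_{\beta'}(\lambda)+\lambda\beta_1^2/R\le2\Phi_{\beta'}(\lambda).
\]
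Let $\gamma_r$ be the entry of $\beta'$ with index $\min\{2^{\lceil\log_2r\rceil},R\}$, rounded down to a power of two if it is positive. Then $\gamma\le\beta$, and $\gamma\in\cB_j$ with $j=\lceil\log_2(1/\beta_1)\rceil$. Since $2^{\lceil\log_2r\rceil}\le2r-1$, we have $\beta'\le2\gamma^{(2)}$. Part (c) gives $\Phi_{\beta'}(\lambda)\le4\Phi_\gamma(4\lambda)$.
\end{proof}

The next lemma is used in both the upper and the lower bound. Let $f(x)=x\log x-x+1$.

\begin{lemma}[Entropy of a Mixture]\label{lem.entropy}
Let $L_1,\dots,L_R$ be bounded nonnegative random variables with mean one, such that $\E L_rL_s\le e^{\lambda\beta_r\beta_s}$ for all $r,s$. Let $\bar L$ be their average. Then
\[
\E f\Big(\frac{1+\bar L}2\Big)\le\frac{\Phi_\beta(\lambda)}R
\qquad\text{and}\qquad
\E f(\bar L)\le\frac{C\,\Phi_\beta(\lambda)}R.
\]
\end{lemma}

\begin{proof}
We add the components from the weakest to the strongest. Put $M_r=1+\frac1{2R}\sum_{s\ge r}(L_s-1)$, so that $M_r\ge1/2$ and $\E M_r=1$. For $s\ge r$, Jensen's inequality under the density $L_s$, together with $\beta_s\le\beta_r$, gives
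\[
\E[L_s\log M_r]\le\log\E[L_sM_r]\le\varphi_r.
\]
Also $\E\log M_r\le0$. Now $M_r$ is a convex combination of $1$ and $(L_s)_{s\ge r}$, with total weight at most $1/2$ on the latter. Therefore $\E f(M_r)=\E[M_r\log M_r]\le\varphi_r/2$.

Comparing second derivatives shows that $x-1-\log x\le2f(x)$ for $x\ge1/2$. Hence $-\E\log M_r\le\varphi_r$. By convexity of $f$,
\[
\E f(M_r)-\E f(M_{r+1})\le\frac1{2R}\E[(L_r-1)\log M_r]\le\frac{\varphi_r}R.
\]
Summing over $r$ proves the first bound, since $M_{R+1}=1$ and $M_1=(1+\bar L)/2$. The ratio $f(x)/f((1+x)/2)$ extends continuously to $[0,\infty)$ and tends to $2$ at infinity. It is therefore bounded, which proves the second bound.
\end{proof}

We also use two standard facts.

\begin{lemma}\label{lem.fano}
Let $\sigma$ be uniform on $\{1,2\}^v$, and suppose that the mutual information satisfies $I(\sigma;\cD)\le\eta v$. Then every estimator of $\sigma$ errs, in expectation, on at least a fraction $1/2-\sqrt{\eta/2}$ of the coordinates.
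\end{lemma}

\begin{proof}
We may assume that the estimator takes values in $\{1,2\}^v$. Let $e_c$ be its error probability at coordinate $c$. Fano's and Pinsker's inequalities give $I(\sigma_c;\cD)\ge2(1/2-e_c)^2$. Independence gives $\sum_cI(\sigma_c;\cD)\le I(\sigma;\cD)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Relative Deviation; from Theorem 5.1 of \cite{bbl}]\label{lem.vc}
Let $N(h)=\#\{i:h(X_i)\ne h^*(X_i)\}$. For $x>0$, with probability at least $1-4e^{-x}$, every $h\in\cH$ satisfies
\[
\err(h)\le\frac{2N(h)+4\log G(\cH,2n)+4x}{n}.
\]
\end{lemma}

\subsection{Proofs of Theorems \ref{thm.main} and \ref{thm.lower}}\label{app.lower}

For $b\in[0,1]^R$, let $Q^N_b$ be the law of $N\times R$ independent symbols as in \eqref{eq.symbols}, with $b_{ir}=b_r$.

\begin{lemma}[A Hard Prior]\label{lem.prior}
There is a distribution $\nu$ on $[0,\beta_1]^R$ with the following properties. Every vector in its support dominates some permutation of $\beta$, and for every $N$,
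\[
\mathrm{KL}\Big(\int Q_b^N\,d\nu(b)\ \Big\|\ Q_0^N\Big)\le C\,\Phi_\beta(\rho N).
\]
\end{lemma}

\begin{proof}
Let $\tilde\beta=\beta^{(4)}$, $\lambda=\rho N$ and $\tilde\Phi=\Phi_{\tilde\beta}(\lambda)$. Then $\tilde\Phi\le16\Phi_\beta(\lambda)$ by Lemma \ref{lem.Phi}(c). Draw $S_1,\dots,S_R$ independently and uniformly from $[R]$, and set $b_j=\tilde\beta_{S_j}$.

Let $E$ be the event that, for every $r\in[R]$, at least $r$ of the $S_j$ are at most $4r$. On $E$, the $r$th largest entry of $b$ is at least $\beta_r$. The condition for $r$ is automatic if $4r\ge R$. Otherwise it concerns a binomial variable with mean $4r$, and fails with probability at most $(4e^{-3})^r$ by Chernoff's bound. Summing gives $\Prob(E)\ge3/4$. Let $\nu$ be the law of $b$ given $E$.

Let $\Lambda$ and $\Lambda_E$ be the densities of the unconditioned and conditioned mixtures with respect to $Q_0^N$. All expectations of densities below are under $Q_0^N$. For one annotator, the density for skill $a$ is $L_a=\prod_i(1+a\zeta_i)$, and
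\begin{equation}\label{eq.cross}
1\le\E L_aL_{a'}=(1+\rho aa')^N\le e^{\lambda aa'}.
\end{equation}

\textbf{Case 1: $\tilde\Phi\ge1$.} The density $\Lambda$ is a product over annotators, so Lemma \ref{lem.entropy} gives $\E\Lambda\log\Lambda\le C\tilde\Phi$. Since $\Lambda_E\le\frac43\Lambda$ and $x\log x\ge-1/e$,
\[
\E\Lambda_E\log\Lambda_E\le\log\tfrac43+\tfrac43\big(\E\Lambda\log\Lambda+1/e\big)\le C\tilde\Phi.
\]

\textbf{Case 2: $\tilde\Phi<1$.} Let $b$ and $b'$ be independent copies, and put $W=\prod_j(1+\rho b_jb'_j)^N-1\ge0$. Then $\E\Lambda^2-1=\E W$. Likewise, $\E\Lambda_E^2-1$ is the mean of $W$ given that both copies satisfy $E$, which is at most $\frac{16}9\E W$.

Let $\tilde u_r$ and $\tilde\varphi_r$ refer to $\tilde\beta$. Since $\tilde\varphi_r\le1$, we have $\tilde u_r\le2\tilde\varphi_r$. By \eqref{eq.cross},
\[
\E W\le\Big(1+\frac2R\sum_r\tilde u_r\Big)^R-1\le e^{4\tilde\Phi}-1\le C\tilde\Phi.
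\]
The divergence is at most $\E\Lambda_E^2-1$, which finishes the proof.
\end{proof}

\textbf{Step 1: Part (a).} Fix $\delta\le1/24$. Spread mass $\delta$ uniformly over the points $x_{c,p}$, which we call hard. Spread mass $1-\delta$ uniformly over the points $a_{y,p}$. Draw $\sigma$ uniformly, and let $h^*=h_\sigma$. Independently draw $b^1,\dots,b^P$ from $\nu$.

On these points, annotators use only the labels $1$ and $2$. Annotator $r$ has margin exactly $b^p_r$ at $x_{c,p}$, and margin $m_0=\min\{1,3\beta_1/2\}$ at every $a_{y,p}$. Every such problem satisfies Definition \ref{def.set}.

Condition on the instances, and let $N_p$ count the hard instances in part $p$. Compare the law of the labels given $\sigma$ with the law in which all hard margins are zero. The latter does not depend on $\sigma$. The parts are independent given $\sigma$, so Lemma \ref{lem.prior} gives
\[
I(\sigma;\cD)\le C\sum_p\E\,\Phi_\beta(\rho N_p).
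\]
For $a\in[0,1]$, the binomial variable $N_p$ satisfies $\E e^{aN_p}\le e^{2an\delta/P}$. Moving the expectation inside each logarithm of \eqref{eq.Phi} gives
\begin{equation}\label{eq.MI}
I(\sigma;\cD)\le CP\,\Phi_\beta(2\rho n\delta/P).
\end{equation}
We also have $I(\sigma;\cD)\le n\delta\log2$, since the labels depend only on the sampled coordinates of $\sigma$.

Take $\delta=\min\{1/24,\,c\,\varepsilon_n(\beta,P,v)\}$. Then $\delta$ is at most $2c$ times one of the two terms of \eqref{eq.rate}. For small $c$, the corresponding information bound and Lemma \ref{lem.Phi}(a) give $I(\sigma;\cD)\le v/50$. By Lemma \ref{lem.fano}, the expected error on the hard points is at least $0.4\delta$.

\textbf{Step 2: Part (b).} Here $m_0=3\beta_1/2\le3/4$. Let $\delta_y$ be the mass of the hard points with true label $y$, and let $\bar b_r=P^{-1}\sum_pb_r^p$. Change annotator $r$'s margin at the points $a_{y,p}$ to
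\[
m_{r,y}=m_0+\frac{2\delta_y(m_0-\bar b_r)}{1-\delta}\ \in[m_0,\,m_0+2\delta].
\]
Each annotator now has average margin exactly $m_0$ in each true class. So all confusion matrices have diagonal $(1+m_0)/2$, whatever $\sigma$ and the $b^p$ are. Condition \eqref{eq.margin} still holds. The distance from $q_r(\cdot\mid x)$ to its row is at most $\max\{m_0/2,\delta\}$, which is at most $\beta_1$ for large $n$. Off the support of $D$, we use the margin $m_0$.

The change affects at most $nR$ labels. Since $m_{r,y}\le5/6$, each contributes a divergence of at most $C\delta^2$. The product $n\varepsilon_n$ does not depend on $n$, so $nR\delta^2\to0$. By Pinsker's inequality, the law of $\cD$ changes by at most $0.1$ in total variation for $n\ge n_0$. The error on the hard points lies in $[0,\delta]$, so its expectation remains at least $0.3\delta$.

\textbf{Step 3: Part (c).} Use the construction of Step 1 with $b^p=\beta$ for every $p$. The vote counts of an instance can be computed from its $R$ symbols after a uniformly random permutation $\chi$.

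Consider one hard instance, and let $e_k$ be the $k$th elementary symmetric polynomial. Under random guessing, the likelihood ratio of the permuted symbols has second moment
\[
\E_\chi\prod_r(1+\rho\beta_r\beta_{\chi(r)})=\sum_{k=0}^R\frac{\rho^ke_k(\beta)^2}{\binom Rk}\le(1+\rho\bar\beta^2)^R.
\]
The inequality is Maclaurin's, $e_k(\beta)\le\binom Rk\bar\beta^k$. Each hard instance thus contributes a divergence of at most $\rho R\bar\beta^2$. The instances and vote counts therefore carry at most $n\delta\rho R\bar\beta^2$ information about $\sigma$.

Take $\delta=v/(50n\rho R\bar\beta^2)$, which is at most $1/24$ for large $n$. Apply Lemma \ref{lem.fano}, and then Step 2. This completes the proof of Theorem \ref{thm.lower}.

\textbf{Step 4: Theorem \ref{thm.main}.} The upper bound is Theorem \ref{thm.upper}. For the lower bound, take a $v$-rich pair with $v=\lfloor d\rfloor$, $|\cH|=2^v$ and $|\Pi|=1$. Apply part (a) and Lemma \ref{lem.Phi}(a). \qed

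\subsection{Proof of Proposition \ref{prop.test}}

Put $a=1/128$, $w_s=a\gamma_s$ and $\lambda=\rho N$. In this proof, $u_r$ and $\varphi_r$ refer to $\gamma$. For a single annotator, write $L_s=\prod_i(1+w_s\zeta_i)$ and $M=\frac12+\frac1{2R}\sum_sL_s$.

Part (a) follows from independence and $\E L_s=\prod_i(1+\rho w_sb_i)\le1$.

For (b), relabel the annotators so that $\chi$ is the identity. Fix annotator $r$, whose biases $b_i\ge0$ have average $\bar b\ge\gamma_r$. For $\theta\in[0,1]$, let $\E_\theta$ denote expectation under the biases $\theta b_i$, and put $y(\theta)=\E_\theta M^{-1}$.

\textbf{Step 1: The value under random guessing.} Jensen's inequality gives $y(0)\ge1$. Comparing second derivatives shows that $x-2+1/x\le8f(x)$ for $x\ge1/2$. By \eqref{eq.cross} and Lemma \ref{lem.entropy}, applied to the profile $a\gamma$,
\begin{equation}\label{eq.cost}
\log y(0)\le y(0)-1=\E_0[M-2+M^{-1}]\le\frac8R\,\Phi_\gamma(a^2\lambda).
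\end{equation}

\textbf{Step 2: A differential inequality.} Let $L_s^{(i)}$ and $M^{(i)}$ be the values obtained by setting $\zeta_i=0$. Setting $\zeta_i=\pm1$ instead gives $M^{(i)}\pm\Delta_i$, where $\Delta_i=\frac1{2R}\sum_sw_sL^{(i)}_s$. Differentiating the product law gives
\begin{align*}
-y'(\theta)&=\sum_i\frac{\rho b_i}2\,\E_\theta\Big[\frac1{M^{(i)}-\Delta_i}-\frac1{M^{(i)}+\Delta_i}\Big]\\
&\ge\sum_i\frac{\rho b_i}{2R}\sum_sw_s\,\E_\theta\frac{L_s^{(i)}}{(M^{(i)})^2}
\ \ge\ \frac{\lambda\bar b}{4R}\sum_sw_s\,\E_\theta\frac{L_s}{M^2}.
\end{align*}
The last step uses $L_s^{(i)}\ge L_s/(1+a)$ and $M^{(i)}\le M/(1-a)$.

By the Cauchy--Schwarz inequality, $\E_\theta[L_s/M^2]\ge y(\theta)^2/\E_\theta L_s^{-1}$. Whenever $\theta\bar b\ge w_s$,
\begin{equation}\label{eq.inverse}
\E_\theta L_s^{-1}=\prod_i\Big\{1-\frac{\rho w_s(\theta b_i-w_s)}{1-w_s^2}\Big\}\le e^{-\lambda w_s(\theta\bar b-w_s)}.
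\end{equation}
Discarding nonnegative terms, we obtain
\[
\Big(\frac1y\Big)'(\theta)\ge\frac{\lambda\bar b}{4R}\sum_{s\ge r}w_s\,e^{\lambda w_s(\theta\bar b-w_s)}\,\mathbf 1(\theta\bar b\ge w_s).
\]

\textbf{Step 3: Integration.} For $s\ge r$, we have $\bar b-w_s\ge\gamma_r/2$. Hence
\[
\frac1{y(1)}-\frac1{y(0)}\ge\frac1{4R}\sum_{s\ge r}\big\{e^{\lambda w_s(\bar b-w_s)}-1\big\}\ge\frac14\,u_r(a\lambda/2).
\]
Since $y(0)\ge1$ and $\log(1+u/4)\ge\frac14\log(1+u)$, it follows that
\[
\log y(1)\le\log y(0)-\tfrac14\varphi_r(a\lambda/2).
\]
Now sum over the independent annotators. By \eqref{eq.cost} and Lemma \ref{lem.Phi}(a),
\[
\log\E\prod_rM_\gamma(\zeta_r)^{-1}\le8\Phi_\gamma(a^2\lambda)-\tfrac14\Phi_\gamma(a\lambda/2)\le\big(16a-\tfrac14\big)\Phi_\gamma(a\lambda/2).
\]
The right side equals $-\frac18\Phi_\gamma(\lambda/256)$. \qed

\subsection{Proof of Theorem \ref{thm.upper}}\label{app.upper}

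Condition on the instances, and identify classifiers and partitions with their restrictions to the sample. There are at most $e^d$ pairs $(g,\pi)$. Fix $x>0$ and put $t=d+x$.

\textbf{Step 1: There is little evidence against $h^*$.} In any comparison $T(g,h^*)$, all biases are nonpositive. Different parts use disjoint instances, so their symbols are independent. Proposition \ref{prop.test}(a), Markov's inequality and a union bound give
\[
\Prob\big\{\max_gT(g,h^*)>t\big\}\le e^d\sum_{\gamma\in\cB}e^{-t-\pen(\gamma)}\le e^{-x}.
\]

\textbf{Step 2: There is much evidence against distant classifiers.} Fix $\gamma\in\cB$ with $\gamma\le\beta$. For a classifier $h$, let $N_p$ count its sample disagreements with $h^*$ in part $p$ of $\pi^*$, so that $\sum_pN_p=N(h)$. By \eqref{eq.margin}, Proposition \ref{prop.test}(b) applies in every part. Markov's inequality and the convexity of $\Phi_\gamma$ give
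\begin{align*}
\Prob\{T(h^*,h)\le t\}
&\le\exp\Big\{t+\pen(\gamma)-\frac18\sum_p\Phi_\gamma\Big(\frac{\rho N_p}{256}\Big)\Big\}\\
&\le\exp\Big\{t+\pen(\gamma)-\frac P8\,\Phi_\gamma\Big(\frac{\rho N(h)}{256P}\Big)\Big\}.
\end{align*}
Take a union bound over those $h$ for which the last expression is at most $e^{-t}$. With probability at least $1-e^{-x}$, every $h$ with $T(h^*,h)\le t$ satisfies
\begin{equation}\label{eq.survive}
P\,\Phi_\gamma\Big(\frac{\rho N(h)}{256P}\Big)\le16t+8\pen(\gamma).
\end{equation}
This argument also allows $\gamma$ to depend on $h$ and the instances, provided that the hypothesis of Proposition \ref{prop.test}(b) holds.

\textbf{Step 3: Conclusion.} On both events, the definition of $\widehat h$ gives
\[
T(h^*,\widehat h)\le\max_gT(g,\widehat h)\le\max_gT(g,h^*)\le t.
\]
So \eqref{eq.survive} holds for $\widehat h$. Take $\gamma=\beta$ if the profile is known, and take $\gamma$ from Lemma \ref{lem.Phi}(d) otherwise. In both cases $\Phi_\gamma^{-1}(z)\le4\Phi_\beta^{-1}(8z)$. Thus, with probability at least $1-2e^{-x}$,
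\begin{equation}\label{eq.fixed}
N(\widehat h)\le\frac{CP}\rho\,\Phi_\beta^{-1}\Big(\frac{d+\pen(\gamma)+x}P\Big).
\end{equation}
By Lemmas \ref{lem.vc} and \ref{lem.Phi}(a), with probability at least $1-6e^{-x}$,
\[
\err(\widehat h)\le C(1+x)\,\varepsilon_n\big(\beta,P,d+\pen(\gamma)\big).
\]
Integrating this tail bound completes the proof. \qed

\subsection{Proof of Corollary \ref{cor.experts}}

Here $\Phi_\beta(\lambda)=\sum_{j=1}^k\log\{1+(j/R)(e^{\lambda b^2}-1)\}$. By concavity of the logarithm, this lies between $F(\lambda)/2$ and $F(\lambda)$, where
\[
F(\lambda)=k\log\{1+(k/R)(e^{\lambda b^2}-1)\}.
\]
Both functions are convex and vanish at zero, so $F^{-1}\le\Phi_\beta^{-1}\le2F^{-1}$. With $z=t/k$, we have $b^2F^{-1}(t)=\log\{1+(R/k)(e^z-1)\}$. This is at least each of $z$ and $\log(1+Rz/k)$. It is at most their sum, because $e^z-1\le ze^z$. Therefore
\begin{equation}\label{eq.two}
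b^2\,\Phi_\beta^{-1}(t)\asymp t/k+\log(1+Rt/k^2).
\end{equation}
Take $t=d/P$. \qed

\subsection{Proof of Theorem \ref{thm.price}}

\textbf{Step 1: The oracle rate.} In \eqref{eq.learner}, use only the partition $\pi^*$ and no penalty. For annotator $r$ and part $p$, replace $M_\gamma$ by $\prod_i(1+w\zeta_{ir})$ with $w=\beta_{\chi_p(r)}/2$. Step 1 of Appendix \ref{app.upper} is unchanged. The computation \eqref{eq.inverse} gives
\[
\E e^{-T(h^*,h)}\le e^{-\rho N(h)\|\beta\|^2/4}.
\]
Steps 2 and 3 there then give $N(\widehat h)\le8t/(\rho\|\beta\|^2)$, and hence the upper bound.

For the lower bound, use Step 1 of Appendix \ref{app.lower} with $b^p=\beta$. By \eqref{eq.cross}, the bound \eqref{eq.MI} is replaced by $I(\sigma;\cD)\le n\delta\rho\|\beta\|^2$.

\textbf{Step 2: A lower bound on $\Phi_\beta$.} We claim that
\begin{equation}\label{eq.quad}
\Phi_\beta(\lambda)\ge c\min\{x,\ x^2/R\},\qquad\text{where }x=\lambda\|\beta\|^2.
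\end{equation}
By convexity, it suffices to treat $0<x\le R$. Put $a_r=\lambda\beta_r^2$, so that $\sum_ra_r=x$. Let $A\ge1$ be a large universal constant. Let $k$ be the number of indices with $a_r>AR/x$, and note that $k\le x^2/(AR)$.

Suppose first that $\sum_{r>k}a_r\ge x/2$. Since $e^w-1\ge w^2/2$ for $w\ge0$,
\[
u_r\ge z_r:=\frac{a_r}{2R}\sum_{s\ge r}a_s.
\]
For $r>k$ we have $z_r\le A$, so $\varphi_r\ge z_r/(1+A)$. Finally $\sum_{r>k}z_r\ge x^2/(16R)$, which proves \eqref{eq.quad} in this case.

Otherwise $\sum_{r\le k}a_r\ge x/2$. For $r\le\lceil k/2\rceil$, the indices $s=r,\dots,2r-1$ show that $1+u_r\ge(r/R)e^{a_{2r-1}}$. The odd indices carry at least half of $\sum_{r\le k}a_r$. Thus
\[
\Phi_\beta(\lambda)\ge x/4-k\log(eR/k).
\]
The function $k\mapsto k\log(eR/k)$ is increasing on $(0,R]$. With $z=x/R\le1$, the subtracted term is therefore at most $(xz/A)\log(eA/z^2)$. This is at most $x/8$ for large $A$, which proves \eqref{eq.quad}.

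\textbf{Step 3: The ratio.} Both rates are proportional to $1/n$. Put $t=d/P$. The ratio of their second terms is
\[
\kappa(\beta)=\|\beta\|^2\,\Phi_\beta^{-1}(t)/t.
\]
Lemma \ref{lem.Phi}(b) gives $1\le\kappa(\beta)\le R$, so $\varepsilon_n/\varepsilon_n^{\rm or}\le\kappa(\beta)$. Replacing $\beta$ by $a\beta$ leaves $\kappa$ unchanged, and $\varepsilon_n/\varepsilon_n^{\rm or}\to\kappa(\beta)$ as $a\to0$. The supremum in the theorem therefore equals $\sup_\beta\kappa(\beta)$.

By \eqref{eq.quad}, $\kappa(\beta)\le C(1+\sqrt{R/t})$. This proves the upper bound.

For $t\ge R$, the lower bound follows from $\kappa\ge1$. For $t<R$, take the profile of Corollary \ref{cor.experts} with $k=\lceil\sqrt{Rt}\rceil$. By \eqref{eq.two},
\[
\kappa(\beta)\ge c\,(k/t)\log(1+Rt/k^2).
\]
This is at least $c\sqrt{R/t}$ if $Rt\ge1$, and at least $cR$ if $Rt<1$. \qed

\subsection{Proof of Corollary \ref{cor.agg}}

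The bound \eqref{eq.fixed} holds for fixed instances. Apply it to all $2^n$ labelings, with $d=n$, and integrate over $x$. This gives the upper bound.

For the lower bound, we may assume $\theta\le1$. Draw the true labels $\sigma$ uniformly, and draw the margins from the prior of Lemma \ref{lem.prior}. Then $I(\sigma;\cD)\le C\Phi_\beta(\rho n)\le C\theta n$, by Lemma \ref{lem.Phi}(a). Apply Lemma \ref{lem.fano}. \qed

\subsection{Proof of Theorem \ref{thm.tsy}}

\textbf{Step 1: Upper bound.} Put $t'=d+x+\log(2R)+\log\log(4n)$, and condition on the instances. Let $\omega_h$ be the average of $\omega$ over the $N(h)$ sample disagreements between $h$ and $h^*$, with $\omega_h=0$ if there are none. In the comparison $T(h^*,h)$, the biases are nonnegative, and their averages dominate a permutation of $\omega_h\beta$.

If $\omega_h\beta_1\ge1/(nR)$, choose $\gamma$ by applying Lemma \ref{lem.Phi}(d) to $\omega_h\beta$. Then $\pen(\gamma)\le Ct'$. Use this choice in \eqref{eq.survive}, together with $\Phi_{\omega_h\beta}(\lambda)=\Phi_\beta(\omega_h^2\lambda)$. If instead $\omega_h\beta_1<1/(nR)$, then $N(h)\omega_h^2\le1/(R\beta_1^2)\le\Phi_\beta^{-1}(1)$ by Lemma \ref{lem.Phi}(b). Combining the two cases, with probability at least $1-2e^{-x}$,
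\begin{equation}\label{eq.weighted}
N(\widehat h)\,\omega_{\widehat h}^2\le C\,\Phi_\beta^{-1}(t')/\rho.
\end{equation}

Chernoff's bounds and a union bound show that, with probability at least $1-2e^{-x}$, every $h$ satisfies
\[
\err_\omega(h)\le\frac{2N(h)\omega_h+C_0t'}n,\qquad\frac{N(h)}n\le2\err(h)+\frac{C_0t'}n,
\]
where $C_0$ is universal. Write $\ell=\err_\omega(\widehat h)$, and suppose that $\ell>2C_0t'/n$. Then $N(\widehat h)\omega_{\widehat h}/n\ge\ell/4$. Since $\err(\widehat h)\ge\ell$, we also have $N(\widehat h)/n\le3\err(\widehat h)\le6\ell^\alpha$. Hence
\[
N(\widehat h)\,\omega_{\widehat h}^2/n\ge\ell^{2-\alpha}/96.
\]
With \eqref{eq.weighted}, this gives $\ell\le C\varepsilon_{n,\alpha}(t')$. The same bound is immediate when $\ell\le2C_0t'/n$. Integrate over $x$.

\textbf{Step 2: Lower bound.} Taking $\omega\equiv1$ in Theorem \ref{thm.lower}(a) gives $c\min\{1,v/n\}$. For the other term, let
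\[
\ell=\min\{1,\ c\,\Phi_\beta^{-1}(v)/(n\rho)\}^{1/(2-\alpha)}.
\]
Use Step 1 of Appendix \ref{app.lower} with $\delta=\ell^\alpha/24$. Set $\omega=\omega_0:=\ell^{1-\alpha}$ on the hard points, and multiply the margins there by $\omega_0$. Set $\omega=1$ elsewhere.

Since $\delta\le(\delta\omega_0)^\alpha$, every set $A$ of hard points satisfies $D(A)\le(\int_A\omega\,dD)^\alpha$. So does every set of other points, and Tsybakov's condition follows. The bound \eqref{eq.MI}, applied to the profile $\omega_0\beta$, gives
\[
I(\sigma;\cD)\le C\,\Phi_\beta(2\rho n\delta\omega_0^2)\le v/50
\]
for small $c$. By Lemma \ref{lem.fano}, the expected loss is at least $0.4\delta\omega_0=\ell/60$. \qed

\end{document}
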